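# A Short Primal Proof of Exact Recovery for Robust PCA with Side Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust PCA with side information asks for an $n\times n$ low rank matrix to be recovered from grossly corrupted entries, given $d$-dimensional features of its rows and columns. Chiang, Hsieh and Dhillon (2016) proposed a convex program for this task and stated an exact recovery theorem for it. We give a short elementary analysis that uses no dual certificate, golfing scheme or matrix Bernstein inequality. One correction is unavoidable: with the printed parameter $\lambda=1/\sqrt n$, the theorem is false, and we give a counterexample. We prove it under its original hypotheses with $\lambda=1/\sqrt d$. We also prove it with $\lambda=1/\sqrt n$ under one extra condition, which is asymptotically sharp. The proof removes a factor $\log d$ from the rank condition and lets the signs of the corruptions depend arbitrarily on their support.

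## 1. Introduction

In robust principal component analysis (robust PCA) one observes
$$R=L_0+S_0\in\mathbb R^{n\times n},$$
where $L_0$ has low rank and $S_0$ is sparse with entries of any size, and the task is to separate the two terms. Candès et al. (2011) showed that a convex program, Principal Component Pursuit (PCP), does this exactly for incoherent matrices of rank $O(n/\log^2 n)$, even when a constant fraction of randomly located entries is corrupted.

Often the rows and columns also come with features. Chiang, Hsieh and Dhillon (2016), cited below as CHD, built these into a program called PCP with Features (PCPF). Their main theorem asserts recovery up to rank $O(n^2/(d\log n\log d))$. Its proof assembles a dual certificate from four matrices, two produced by a golfing scheme and two by inverting a random operator.

In this paper we work directly with the objective. Recovery follows once no perturbation puts too much of its $\ell_1$ mass on the corrupted entries, and this property reduces to a tail bound for sums of independent scalars. Our contributions are as follows.

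- We prove exact recovery for PCPF in three short lemmas. The only results quoted are the size of a net of the sphere and the location of the binomial median.
- We show that the theorem of CHD cannot hold exactly as printed, and we prove two corrected forms. One keeps every hypothesis and changes $\lambda$. The other keeps $\lambda$ and adds a condition that the original argument also needs.
- The same proof gives the larger rank bound $O(n^2/(d\log n))$, simultaneously for all corruptions on the random support.

**Connection to prior work.** The proofs we know that allow both a constant fraction of corruptions and nearly linear rank construct a dual certificate by the golfing scheme of Gross (2011). They include those of Candès et al. (2011), Li (2013), Chen et al. (2013) and CHD. The deterministic analyses of Chandrasekaran et al. (2011) and Hsu et al. (2011) tolerate a fraction that shrinks as the rank grows. Niranjan et al. (2017) and Xue et al. (2017) use features, but analyze nonconvex algorithms. In matrix completion, a second logarithmic factor was recently removed by Hariri (2026) and Yan et al. (2026).

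Our method comes from the sampling of subspaces of $\ell_1$. There one symmetrizes, removes absolute values by the contraction principle (Ledoux & Talagrand, 1991), and bounds a projection of a random sign vector in $\ell_\infty$. This scheme goes back to Talagrand (1990), and we follow the elementary form in Cohen & Peng (2015, Section 8). We symmetrize with a ghost sample, as in Vapnik & Chervonenkis (1971). Our optimality condition is a null space condition of the kind in Donoho & Huo (2001), and bounding a sign process on a nuclear norm ball by a spectral norm is also standard (Srebro & Shraibman, 2005). What we add is a mixed $\ell_1$ and nuclear norm for which this scheme proves the whole recovery theorem at once.

Within robust PCA, the closest work is that of Gong et al. (2026). To study a nonconvex objective, they bound the share of $\ell_1$ mass that a matrix in the tangent space can put on the corrupted entries. They use generic chaining, with corruption rate $O(1/\log n)$ and rank $O(\sqrt n/\log n)$. We need an inequality of this type for all perturbations, at constant rate and at the full rank bound.

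**Organization of the paper.** Section 2 fixes the model and Section 3 states the results. Section 4 derives the main theorem from three lemmas, which are proved in full in the Appendix. Section 5 gives the counterexample, and Section 6 concludes.

## 2. Problem Setup

Throughout, $n\ge2$ and $1\le r\le d\le n$, and logarithms are natural. The matrix $L_0$ has rank $r$. The feature matrices $X,Y\in\mathbb R^{n\times d}$ have orthonormal columns, and their rows are $\mathbf x_i^T$ and $\mathbf y_j^T$. All three matrices are deterministic. We write $\|\cdot\|$, $\|\cdot\|_*$ and $\|\cdot\|_F$ for the spectral, nuclear and Frobenius norms. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise.

### 2.1. Robust PCA with Features

The PCPF program is
$$\min_{H,S}\ \|H\|_*+\lambda\|S\|_1\quad\text{s.t.}\quad XHY^T+S=R. \tag{1}$$
PCP is the case $X=Y=I$.

### 2.2. Assumptions

The assumptions are those of CHD.

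**Feasibility Condition.** We require $\mathrm{col}(L_0)\subseteq\mathrm{col}(X)$ and $\mathrm{col}(L_0^T)\subseteq\mathrm{col}(Y)$. Equivalently, for a unique $H_0\in\mathbb R^{d\times d}$,
$$L_0=XH_0Y^T. \tag{2}$$

**Incoherence Condition.** With $H_0=U\Sigma V^T$ a reduced SVD, we require for all $i,j$ that
$$\|U^T\mathbf x_i\|_2^2\le\frac{\mu_0r}{n},\qquad \|V^T\mathbf y_j\|_2^2\le\frac{\mu_0r}{n}, \tag{3}$$
$$|\mathbf x_i^TUV^T\mathbf y_j|\le\frac{\sqrt{\mu_0r}}{n}, \tag{4}$$
$$\|\mathbf x_i\|_2^2\le\frac{\mu_1d}{n},\qquad \|\mathbf y_j\|_2^2\le\frac{\mu_1d}{n}. \tag{5}$$
Summing (5) over $i$ shows that $\mu_1\ge1$.

**Random Support.** The matrix $S_0$ vanishes outside a set $\Omega$, drawn uniformly among the sets of $m$ positions. The operator $\mathcal P_\Omega$ keeps the entries in $\Omega$ and sets the others to zero.

We say that *recovery is exact* if $(H_0,S_0)$ is the unique solution of (1).

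## 3. Main Results

Theorem 1 of CHD asserts that, for some universal $\rho_r,\rho_s>0$, conditions (2)–(5) and
$$r\le\frac{\rho_r\,n^2}{\mu_0\mu_1\,d\log n\log d},\qquad m\le\rho_sn^2 \tag{6}$$
give exact recovery with $\lambda=1/\sqrt n$, with probability $1-O(d^{-10})$. Section 5 shows that recovery can fail when $\lambda\le\sqrt{\mu_0r}/n$, and that (6) does not exclude this. Our theorem applies as soon as $\lambda$ exceeds this threshold by a fixed factor.

**Theorem 1 (Main result: Exact Recovery of PCPF).** *For each $\epsilon\in(0,1)$ there is a constant $\rho_s(\epsilon)>0$ with the following property. Assume (2)–(5) and*
$$r\le\frac{n^2}{\mu_0\mu_1\,d\log n},\qquad m\le\rho_s(\epsilon)\,n^2,\qquad \frac{\sqrt{\mu_0r}}{(1-\epsilon)\,n}\le\lambda\le\frac1{\sqrt d}. \tag{7}$$
*Then, with probability at least $1-8n^{-10}-4e^{-1/\lambda^2}$, recovery is exact for every $S_0$ that vanishes outside $\Omega$.*

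Since $n\ge d$ and $\lambda^{-2}\ge d$, the failure probability is $O(d^{-10})$. The two corrected forms of the CHD theorem follow.

**Corollary 1 (The Theorem of CHD, Corrected).** *Let $d\ge2$, and assume (2)–(6) with $\rho_r=1/24$ and $\rho_s=\rho_s(1/2)$. Recovery is exact with probability $1-O(d^{-10})$ in each of the following cases:*

*a. $\lambda=1/\sqrt d$, with no further hypothesis;*

*b. $\lambda=1/\sqrt n$ and $\mu_0r\le n/4$.*

*In case b, $1/4$ can be replaced by any fixed $\theta\in(0,1)$, with $\rho_s=\rho_s(1-\sqrt\theta)$.*

*Proof.* Since $\log d>2/3$, condition (6) gives
$$(\mu_0r)(\mu_1d\log n)\le(n/4)^2, \tag{8}$$
which implies the rank condition in (7). As $\mu_1\log n>2/3$, it also implies $2\sqrt{\mu_0r}/n\le1/\sqrt d$. This proves a. For b, the condition $\mu_0r\le\theta n$ is exactly the lower bound on $\lambda$ in (7) with $\epsilon=1-\sqrt\theta$. The upper bound holds because $d\le n$. □

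By (8), the extra condition in b is automatic if $\mu_0r\le\mu_1d\log n$, and in particular if $\mu_0\le\log n$. It is also automatic if $\mu_1d\log n\ge n/4$. In these cases the statement of CHD holds as printed.

Without features we have $d=n$ and $\mu_1=1$, and the two choices of $\lambda$ agree. Theorem 1 with $\epsilon=1/2$ then gives the guarantee of Candès et al. (2011) for square matrices, with $\log n$ in place of $\log^2n$.

**Corollary 2 (Exact Recovery of PCP).** *Let $X=Y=I$ and $\lambda=1/\sqrt n$, and assume (3) and (4). If $r\le n/(6\mu_0\log n)$ and $m\le\rho_s(1/2)n^2$, then with probability $1-O(n^{-10})$ recovery is exact for every $S_0$ that vanishes outside $\Omega$.*

## 4. The Proof

The proof has three steps. We compare the $\ell_1$ mass on $\Omega$ with a linear function of random signs. We show that a small mass forces exact recovery. Finally, we bound the linear function.

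### 4.1. Reduction of Sampling Model

For $0<p<1/2$, let $N$ be an $n\times n$ matrix with independent entries such that
$$\Pr(N_{ij}=1)=\Pr(N_{ij}=-1)=p,\qquad\Pr(N_{ij}=0)=1-2p.$$
This matrix is auxiliary, and its signs are unrelated to those of $S_0$.

**Lemma 1 (Reduction to Random Signs).** *Let $K$ be a nonempty compact set of $n\times n$ matrices $D$ with $\|D\|_1\le1$. If $m\le pn^2$, then for every $t>0$,*
$$\Pr\Big(\max_{D\in K}\|\mathcal P_\Omega D\|_1>t+4p\Big)\le4\Pr\Big(\max_{D\in K}\langle N,D\rangle>t\Big).$$

### 4.2. Primal Certification

As in CHD, let $\mathcal T_LB=XBY^T$ and $\mathcal T_SA=X^TAY$. The map $\mathcal T_L$ preserves inner products, and $\mathcal T_S$ is its adjoint. On $\mathbb R^{d\times d}$ we use the orthogonal projections
$$\mathcal P_{T^\perp}B=(I-UU^T)B(I-VV^T),\qquad\mathcal P_TB=B-\mathcal P_{T^\perp}B.$$
We measure perturbations of $H_0$ in the norm
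$$\|\Delta\|_\diamond=\|\mathcal T_L\Delta\|_1+\lambda^{-1}\|\mathcal P_{T^\perp}\Delta\|_*,$$
and from now on we take
$$K=\{\mathcal T_L\Delta:\ \|\Delta\|_\diamond\le1\}.$$
This set is compact and lies in the $\ell_1$ unit ball, so Lemma 1 applies to it.

**Lemma 2 (Primal Certification).** *Assume (2), (4) and $\sqrt{\mu_0r}/n\le(1-\epsilon)\lambda$, where $0<\epsilon<1$. If*
$$\max_{D\in K}\|\mathcal P_\Omega D\|_1<\epsilon/2,$$
*then recovery is exact for every $S_0$ that vanishes outside $\Omega$.*

### 4.3. Bounding the Linear Function

The two terms of $\|\cdot\|_\diamond$ control the parts of $\langle N,\mathcal T_L\Delta\rangle$ that come from $\mathcal P_T$ and from $\mathcal P_{T^\perp}$. Each part costs one union bound.

**Lemma 3 (Tail Bound).** *Assume (3) and (5), and let $p=e^{-s}/2$ with $s>0$. For every $t>0$,*
$$\Pr\Big(\max_{D\in K}\langle N,D\rangle>t\Big)\le2n^2\exp\Big(-\frac{st^2n^2}{4\mu_0\mu_1rd}\Big)+81^d\exp\Big(-\frac{st^2}{8\lambda^2}\Big).$$

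### 4.4. Proving Theorem 1

Set
$$t=\epsilon/4,\qquad s=48/t^2,\qquad\rho_s(\epsilon)=p=e^{-s}/2.$$
Then $4p\le2/s<t$, so $t+4p<\epsilon/2$. By Lemmas 1 and 2, the probability that recovery fails for some $S_0$ is at most four times the bound in Lemma 3.

By (7), we have $n^2/(\mu_0\mu_1rd)\ge\log n$ and $d\le\lambda^{-2}$. Since $81<e^5$, the failure probability is at most
$$4\big(2n^2\cdot n^{-12}+e^{5d-6/\lambda^2}\big)\le8n^{-10}+4e^{-1/\lambda^2}.\qquad\square$$

### 4.5. Discussions

The argument of CHD needs a reduction to random signs, a dual certification lemma, and four preliminary estimates for the sampling operator. It then runs $O(\log n)$ rounds of golfing, sums a Neumann series, and verifies five bounds on the resulting certificate. Of its probabilistic tools we keep only a scalar tail bound and a net, which CHD use for the sparse part of their certificate.

The saving has two sources. First, a certificate must take prescribed values on $\Omega$ while having a prescribed projection under $\mathcal P_T$, and both golfing and the operator inverse serve to reconcile these requirements. In the primal there is nothing to construct, and the term $UV^T$ is handled by Hölder's inequality. Second, after Lemma 1, only deterministic linear maps are applied to the random matrix $N$. So no random operator has to be controlled, and the sample is never split into batches. That splitting is what costs the second logarithm.

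Our value of $\rho_s$ is very small, because one choice of $s$ pays for both the constant $1$ in the rank bound and the endpoint $\lambda=1/\sqrt d$. Other choices are possible. For example, take $\epsilon=1/2$, $t=1/25$, $s=\log10$ and $c=st^2/48$. The computation of Section 4.4 then allows $m\le n^2/20$, with failure probability at most $8n^{-10}+4e^{-d}$, whenever $\mu_0\mu_1rd\log n\le cn^2$ and $2\sqrt{\mu_0r}/n\le\lambda\le\sqrt{c/d}$.

## 5. A Counterexample

We now show that the lower bound on $\lambda$ in Theorem 1 is sharp up to the factor $1-\epsilon$. We use block diagonal matrices, which are the usual test case for incoherence conditions.

**Proposition 1 (Failure below the Threshold).** *Let $n=kd$ for an integer $k$, and let $1\le r\le d$. There are $X,Y,H_0$ satisfying (2)–(5) with $\mu_1=1$ and $\mu_0r=d^2$ such that the following holds for every $S_0$. If $\lambda<\sqrt{\mu_0r}/n$, then $(H_0,S_0)$ is not a solution of (1). If $\lambda=\sqrt{\mu_0r}/n$, it is not the unique solution.*

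*Proof.* Split $\{1,\dots,n\}$ into $d$ blocks of size $k$. Let the columns of $X=Y$ be the indicator vectors of the blocks, divided by $\sqrt k$. Let $U=V$ consist of the first $r$ columns of $I_d$, and put $H_0=UV^T$. Then $L_0=XH_0Y^T$ equals $1/k$ on $r$ diagonal blocks of size $k\times k$, and is zero elsewhere.

Every row of $X$ has squared norm $1/k=d/n$, which gives (3) and (5). Condition (4) holds because $\sqrt{\mu_0r}/n=1/k$.

The pair $(H_0,S_0)$ has objective value $r+\lambda\|S_0\|_1$. The pair $(0,L_0+S_0)$ is also feasible. Since $\|L_0\|_1=kr$, its value is at most $\lambda kr+\lambda\|S_0\|_1$. This is strictly smaller when $\lambda<1/k$, and no larger when $\lambda=1/k$. □

Take $d=k+1$. Then $1/\sqrt n<1/k$, so PCPF with $\lambda=1/\sqrt n$ fails for every $S_0$, including $S_0=0$. On the other hand,
$$\mu_0\mu_1rd\log n\log d=d^3\log n\log d=O(n^{3/2}\log^2n).$$
Hence the rank condition in (6) holds for any fixed $\rho_r>0$ once $k$ is large. Since $d\to\infty$, this contradicts Theorem 1 of CHD as printed. Moreover $\mu_0r/n=1+1/k\to1$, so the range $\theta<1$ in Corollary 1 cannot be enlarged. (The choice $d=k$ rules out $\theta=1$.)

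The gap in CHD lies in the proof of their Lemma 2c. That proof requires a quantity of size at least $q^{-1}\sqrt{\mu_0r}/n$ to be at most $\lambda/8$, where $q$ is a probability. With $\lambda=1/\sqrt n$ this forces $\mu_0r\le n/64$, which does not follow from (6). Thus the extra condition in Corollary 1b holds whenever that step is valid.

## 6. Conclusions

Exact recovery for robust PCA, with or without features, follows from one inequality for the $\ell_1$ mass on a random set, and that inequality has an elementary proof. For PCPF this gives the theorem of CHD after a necessary correction, with one logarithm fewer and with adversarial signs. The choice $\lambda=1/\sqrt d$ is valid throughout the range of ranks that they stated.

## 7. Appendix

### 7.1. Preliminaries

We quote two standard facts.

**Binomial median** (Kaas & Buhrman, 1980). A binomial random variable $Z$ satisfies $\Pr(Z\ge\lfloor\mathbb EZ\rfloor)\ge1/2$.

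**Nets** (Vershynin, 2010, Lemma 5.2). The unit sphere of $\mathbb R^d$ contains a $1/4$-net $\mathcal N$ with at most $9^d$ points.

Replacing the top singular vectors of a $d\times d$ matrix $B$ by their nearest points in $\mathcal N$ changes the bilinear form by at most $\|B\|/2$. Hence
$$\|B\|\le2\max_{\mathbf a,\mathbf b\in\mathcal N}\mathbf a^TB\mathbf b. \tag{9}$$

### 7.2. Proof of Lemma 1

For a set of positions $\Gamma$, put $f(\Gamma)=\max_{D\in K}\|\mathcal P_\Gamma D\|_1$. Let $\Omega^+$ and $\Omega^-$ be the sets where $N$ equals $1$ and $-1$, and let $|D|$ denote the entrywise absolute value. We prove the three inequalities
$$\begin{aligned}
\Pr\big(f(\Omega)>t+4p\big)&\le2\Pr\big(f(\Omega^+)>t+4p\big)\\
&\le4\Pr\Big(\max_{D\in K}\langle N,|D|\rangle>t\Big)\\
&\le4\Pr\Big(\max_{D\in K}\langle N,D\rangle>t\Big).
\end{aligned}$$

*First inequality.* The size of $\Omega^+$ is binomial with mean $pn^2\ge m$, so it is at least $m$ with probability at least $1/2$. Given this event, a uniformly chosen $m$-subset of $\Omega^+$ has the law of $\Omega$. The inequality follows because $f$ is increasing under inclusion.

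*Second inequality.* Condition on a value of $\Omega^+$ with $f(\Omega^+)>t+4p$, and fix a $D\in K$ attaining $f(\Omega^+)$. Each position outside $\Omega^+$ lies in $\Omega^-$ with conditional probability $p/(1-p)\le2p$. Since $\|D\|_1\le1$, Markov's inequality gives $\|\mathcal P_{\Omega^-}D\|_1\le4p$ with conditional probability at least $1/2$. In that case
$$\langle N,|D|\rangle=\|\mathcal P_{\Omega^+}D\|_1-\|\mathcal P_{\Omega^-}D\|_1>t.$$

*Third inequality.* We remove the absolute values one position at a time, and check that the probability never decreases. At position $(i,j)$, condition on $|N_{ij}|$ and on all other entries of $N$. Let $g(D)$ be the sum of the terms at the other positions, in their current form. If $N_{ij}=0$, nothing changes. Otherwise $\xi=N_{ij}$ is a fair sign, and we compare the events
$$\mathcal A:\ \max_{D\in K}\big(g(D)+\xi|D_{ij}|\big)>t,\qquad\mathcal B:\ \max_{D\in K}\big(g(D)+\xi D_{ij}\big)>t.$$
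If $\mathcal A$ holds for $\xi=-1$, then $\mathcal B$ holds for both signs, because $\pm D_{ij}\ge-|D_{ij}|$. If $\mathcal A$ holds only for $\xi=1$, with maximizer $D$, then $\mathcal B$ holds for a sign with $\xi D_{ij}=|D_{ij}|$. So $\mathcal B$ always holds for at least as many signs as $\mathcal A$. □

### 7.3. Proof of Lemma 2

Every other feasible pair has the form $(H_0+\Delta,\,S_0-D)$, with $\Delta\ne0$ and $D=\mathcal T_L\Delta$.

Let $U'\Sigma'V'^T$ be a reduced SVD of $\mathcal P_{T^\perp}\Delta$. Then $U^TU'=0$ and $V^TV'=0$, so $\|UV^T+U'V'^T\|\le1$. Pairing this matrix with $H_0+\Delta$ gives
$$\|H_0+\Delta\|_*\ge\|H_0\|_*+\langle UV^T,\Delta\rangle+\|\mathcal P_{T^\perp}\Delta\|_*.$$
By (4) and the assumption on $\lambda$,
$$\langle UV^T,\Delta\rangle=\langle\mathcal T_L(UV^T),D\rangle\ge-(1-\epsilon)\lambda\|D\|_1.$$
Since $S_0$ vanishes outside $\Omega$, the triangle inequality gives
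$$\|S_0-D\|_1\ge\|S_0\|_1+\|D\|_1-2\|\mathcal P_\Omega D\|_1.$$
Together these show that the objective exceeds its value at $(H_0,S_0)$ by at least
$$\|\mathcal P_{T^\perp}\Delta\|_*+\epsilon\lambda\|D\|_1-2\lambda\|\mathcal P_\Omega D\|_1\ \ge\ \lambda\big(\epsilon\|\Delta\|_\diamond-2\|\mathcal P_\Omega D\|_1\big).$$
The right side is positive, because $D/\|\Delta\|_\diamond\in K$. □

### 7.4. Proof of Lemma 3

For $D=\mathcal T_L\Delta$ we have
$$\langle N,D\rangle=\langle\mathcal T_SN,\Delta\rangle=\langle\mathcal T_L\mathcal P_T\mathcal T_SN,\,D\rangle+\langle\mathcal T_SN,\,\mathcal P_{T^\perp}\Delta\rangle.$$
Apply $\ell_\infty$–$\ell_1$ duality to the first term and spectral–nuclear duality to the second. By the definition of $K$,
$$\max_{D\in K}\langle N,D\rangle\le\max\big\{\|\mathcal T_L\mathcal P_T\mathcal T_SN\|_\infty,\ \lambda\|\mathcal T_SN\|\big\}. \tag{10}$$

One scalar estimate bounds both norms. From $e^s\ge s^k/k!$ and $(2k)!\ge2^k(k!)^2$ we get, for real $u$,
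$$\mathbb E\,e^{uN_{ij}}=1+\sum_{k\ge1}\frac{u^{2k}}{e^s(2k)!}\le1+\sum_{k\ge1}\frac{u^{2k}}{(2s)^kk!}=e^{u^2/(2s)}.$$
Let $\tau,v>0$, and let $A$ be a fixed matrix with $\|A\|_F^2\le v$. By independence, $\mathbb E\,e^{u\langle N,A\rangle}\le e^{u^2v/(2s)}$. Markov's inequality with $u=s\tau/v$ then gives
$$\Pr\big(\langle N,A\rangle>\tau\big)\le e^{-s\tau^2/(2v)}. \tag{11}$$

*The entrywise norm.* Entry $(i,j)$ of $\mathcal T_L\mathcal P_T\mathcal T_SN$ is $\langle N,A\rangle$ with $A=\mathcal T_L\mathcal P_T(\mathbf x_i\mathbf y_j^T)$. The two terms of $\mathcal P_TB=UU^TB+(I-UU^T)BVV^T$ are orthogonal, so (3) and (5) give
$$\|A\|_F^2\le\|U^T\mathbf x_i\|_2^2\|\mathbf y_j\|_2^2+\|\mathbf x_i\|_2^2\|V^T\mathbf y_j\|_2^2\le\frac{2\mu_0\mu_1rd}{n^2}.$$
Applying (11) to $\pm A$ for each of the $n^2$ entries yields
$$\Pr\big(\|\mathcal T_L\mathcal P_T\mathcal T_SN\|_\infty>t\big)\le2n^2\exp\Big(-\frac{st^2n^2}{4\mu_0\mu_1rd}\Big).$$

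*The spectral norm.* For $\mathbf a,\mathbf b\in\mathcal N$ we have $\mathbf a^T(\mathcal T_SN)\mathbf b=\langle N,\mathcal T_L(\mathbf a\mathbf b^T)\rangle$ and $\|\mathcal T_L(\mathbf a\mathbf b^T)\|_F=1$. By (9), and by (11) with $v=1$ and $\tau=t/(2\lambda)$,
$$\Pr\big(\lambda\|\mathcal T_SN\|>t\big)\le81^d\exp\Big(-\frac{st^2}{8\lambda^2}\Big).$$

Adding the last two bounds and using (10) proves the lemma. □
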